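\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Hol}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Regret Limits of Wasserstein Prescriptive Analytics\\ with Jointly Convex Costs and Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker has $n$ samples from $Y=f(X)+\xi$ and wants to minimize $\E[c(z,Y)\mid X=x]$ at a given $x$. Wang, Chen and Wang hedge over a Wasserstein ball centered at a Nadaraya--Watson estimate. We determine how far the regret of this method can be improved when $c$ is jointly convex and Lipschitz in $y$. Suppose that $f$ is bounded and Lipschitz, the covariate density is bounded below on $[0,1]^{d_x}$, and the noise is bounded and independent of $X$, with an otherwise arbitrary unknown law. Put $D=\max\{2,d_y/2\}$. For type-1 balls on $\R^{d_y}$, the best worst-case regret over all kernels, bandwidths and radii has order $n^{-1/(d_x+D)}$. Over all decision rules it has order $n^{-1/\max\{d_x,D\}}$, and one nominal distribution attains this rate for all such costs simultaneously. These rates are exact up to constants, apart from a logarithmic gap when $d_x=2$ or $d_y=4$. For a fixed cost that is also Lipschitz in $z$, finite noise variance suffices and $D$ can be replaced by $2$. When $d_x\ge3$, this gives the same rate $n^{-1/d_x}$ as noiseless data. The improvement is impossible for CVaR portfolio allocation, which is not jointly convex.
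\end{abstract}

\section{Introduction}
Guarantees for data-driven decisions are commonly proved by showing that an estimated distribution is close to the true one. A decision can, however, be much more accurate than the distribution from which it is computed. This paper measures the difference in the model of Wang, Chen and Wang \cite{wcw}.

\paragraph{Prescriptive Analytics}
Given a covariate value $x\in\R^{d_x}$, the task \cite{bk} is
\begin{equation}\label{eq:problem}
\min_{z\in\Z}\E[c(z,Y)\mid X=x],
\end{equation}
where $Y\in\R^{d_y}$ and the law of $(X,Y)$ is known only through $n$ samples. The \emph{regret} of a decision is its suboptimality in \eqref{eq:problem}. As in \cite{wcw}, the outcome is an unknown function of $X$ plus independent noise. We focus on costs that are convex in the pair $(z,y)$. They include the newsvendor cost and two-stage linear programs with complete recourse and a random right-hand side.

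\paragraph{Distributionally Robust Optimization (DRO)}
Wasserstein DRO \cite{ek} minimizes the largest expected cost over a ball of distributions. Theorem 1 of \cite{wcw} states that a radius of order $n^{-1/2}$ around the kernel estimate covers the conditional law, and Proposition 3 there bounds the regret by the radius. That radius is too small. Wasserstein distance dominates the distance between means, and a Lipschitz regression function cannot be estimated at a point faster than $n^{-1/(d_x+2)}$ \cite{stone}. Indeed, the appendix of \cite{wcw} obtains a bandwidth factor and a bias term that the statement omits. The question is therefore whether the regret must follow the covering radius.

The closest results for general costs are those of Kannan, Bayraksan and Luedtke \cite{kbl1,kbl2}. They center the ball at a point prediction plus residuals, a form that we also use. Their general regret bounds are linear in the regression error. For linear costs, faster rates are known under margin conditions \cite{hkm}. For the newsvendor, uniform convergence over Lipschitz policies gives a rate of about $n^{-1/\max\{d_x,2\}}$ for the regret \emph{averaged over $X$}; see \cite{zyg}. That argument gives no such rate at a prescribed $x$. It also needs a Lipschitz optimal policy, which a jointly convex cost need not have.

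\paragraph{Kernel Estimates}
Upper bounds for kernel-weighted decisions appear in \cite{swhh}; see also the account in \cite{hhl}. Hong, Huang and Li \cite{hhl} prove a lower bound of order $n^{-4/(d_x+4)}$ for nonnegative covariate-based weights on smooth problems. It rests on the conflict between spreading the weights and keeping them near $x$. We use the same conflict to find the exact exponent in our setting.

\paragraph{Our Contributions}
The table gives the worst-case regret for a Lipschitz regression function, bounded noise and a covariate density bounded below. Here $D=\max\{2,d_y/2\}$. Our upper bounds carry an extra factor of at most $\log n$ if $d_x=2$ or $d_y=4$.
\begin{center}
\begin{tabular}{l|cc}
\toprule
Cost & Best kernel center (type-1 ball) & Best decision rule\\
\midrule
Newsvendor $|y-z|$ & $n^{-1/(d_x+2)}$ & $n^{-1/\max\{d_x,2\}}$\\
Worst jointly convex cost & $n^{-1/(d_x+D)}$ & $n^{-1/\max\{d_x,D\}}$\\
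\bottomrule
\end{tabular}
\end{center}

$\bullet$ \textbf{Lower bounds.} Theorem~\ref{thm:lower} applies to all decision rules, and Theorem~\ref{thm:kernel} to all nonnegative covariate-based weights. The two dimensions $d_x$ and $D$ add for kernel centers, whereas only their maximum is unavoidable.

$\bullet$ \textbf{One center for all jointly convex costs.} Theorem~\ref{thm:upper} constructs a nominal distribution that attains the last column without knowing the cost. It needs no noise density, margin condition or strong convexity. It extends to H\"older regression functions and has the optimal dependence on the confidence level. The main step is to learn a norm that measures the harm done by a prediction error, and then to estimate $f(x)$ in that norm.

$\bullet$ \textbf{The two applications of \cite{wcw} have different rates.} For CVaR portfolio allocation with finite-variance noise, no rule beats the regression rate (Proposition~\ref{prop:portfolio}).

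\paragraph{Technical notations}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\delta_y$ for a point mass and $\mathbf e_1$ for the first coordinate vector. The confidence parameter satisfies $e^{-n}\le\alpha\le1/10$, and $\tau=\log(1/\alpha)$. For a smoothness index $\beta>0$ and for $s>0$, put
\[
\rho_n=(\tau/n)^{1/\max\{2,\,d_x/\beta\}},\qquad
e_s(m)=\begin{cases}m^{-1/\max\{2,s\}},&s\ne2,\\ m^{-1/2}\log(em),&s=2.\end{cases}
\]
Positive constants $C,c_0,c_1,\dots$ may change between occurrences. Unless stated otherwise, they depend only on $\beta,d_x,d_y$ and the density bounds below. All selections are taken to be measurable.

\section{Model Formulation}\label{sec:model}
For $p\ge1$, let $\W_p(\mu,\nu)$ be the infimum of $(\E|U-V|^p)^{1/p}$ over couplings of $U\sim\mu$ and $V\sim\nu$ on $\R^{d_y}$. Given a center $\hat\mu$ and a radius $\varepsilon\ge0$, a robust decision is any solution $\hat z$ of
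\begin{equation}\label{eq:dro}
\min_{z\in\Z}\ \sup_{\mu:\,\W_p(\mu,\hat\mu)\le\varepsilon}\E_\mu[c(z,Y)].
\end{equation}
With $\mu_{Y|x}$ denoting the true conditional law, its regret is
\[
\Reg(\hat z)=\E_{\mu_{Y|x}}[c(\hat z,Y)]-\min_{z\in\Z}\E_{\mu_{Y|x}}[c(z,Y)].
\]

\begin{definition}
A \emph{weighted center} is a measure $\sum_iw_i\delta_{Y_i}$ whose weights are nonnegative, sum to one, and are functions of $x,X_1,\dots,X_n$.
\end{definition}
This includes the center of \cite{wcw} with any kernel and any bandwidth chosen without looking at the outcomes. It also includes nearest-neighbor weights.

\begin{definition}
A cost is \emph{admissible} if $\Z$ is a compact convex subset of some $\R^{d_z}$ and $c:\Z\times\R^{d_y}\to\R$ is continuous, jointly convex and $1$-Lipschitz in $y$.
\end{definition}
Assumption 4 of \cite{wcw} asks for concavity in $y$. Neither application there satisfies it, and the proof of the regret bound there uses only Lipschitz continuity in $y$. The costs in our lower bounds are maxima of functions affine in $y$, so they satisfy Assumption 5 of \cite{wcw}.

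Since $\W_1\le\W_p$, the supremum in \eqref{eq:dro} exceeds the nominal expectation of an admissible cost by at most $\varepsilon$. Hence
\begin{equation}\label{eq:approx}
\E_{\hat\mu}[c(\hat z,Y)]\le\min_{z\in\Z}\E_{\hat\mu}[c(z,Y)]+\varepsilon .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
Let $k_\beta=\lceil\beta\rceil-1$. Let $\Hol$ consist of the functions on $[0,1]^{d_x}$ whose partial derivatives of orders $0,\dots,k_\beta$ are bounded by one, those of order $k_\beta$ being $(\beta-k_\beta)$-H\"older with constant one. Let $\F$ consist of the $\R^{d_y}$-valued functions $g$ with $v^\top g\in\Hol$ for every unit vector $v$. Both classes are convex and compact in the supremum norm.

\begin{assumption}\label{as:model}
The samples are i.i.d.\ copies of $(X,Y)$ with $Y=f(X)+\xi$. Here $f\in\F$, $\xi$ is independent of $X$, $\E\xi=0$ and $\E|\xi|^2\le1$.
\end{assumption}
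Thus $\mu_{Y|x}$ is the law of $f(x)+\xi$. For $\beta=1$ this is Assumption 1 of \cite{wcw}, up to a choice of units and the bound on $|f|$. The noise law is unknown and may be discrete or singular.

\begin{assumption}\label{as:design}
$X$ has a density on $[0,1]^{d_x}$ that is bounded below by a known positive constant. If $\beta>1$, it is also bounded above by a known constant.
\end{assumption}
Throughout, $x$ is an arbitrary fixed point of $[0,1]^{d_x}$.

\subsection{A Lower Bound for All Decision Rules}
A \emph{bounded instance} is a law satisfying Assumption~\ref{as:model} with $X$ uniform and $|\xi|\le1$. The \emph{newsvendor cost} will mean $c(z,y)=|y_1-z|$ with $\Z=[-1,1]$.

\begin{theorem}\label{thm:lower}
(a) For the newsvendor cost and every decision rule $\hat z$, some bounded instance satisfies
$\P(\Reg(\hat z)\ge c_0\rho_n)>\alpha$.

(b) There is a piecewise linear admissible cost with $d_z=4n$ such that, for every decision rule $\hat z$, some bounded instance satisfies
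$\P(\Reg(\hat z)\ge c_0n^{-2/d_y})>\alpha$.
\end{theorem}
Each instance in the proof has either no noise or no dependence on the covariate. One would expect the two difficulties together to be harder than either, as they are in regression. Our main result shows that they are not.

\subsection{A Nominal Distribution That Attains the Bound}
\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:model} and~\ref{as:design} hold, with $\beta$ known.

(a) Suppose that $|\xi|\le1$. There is a center $\hat\mu$, computed from the data, $x$ and $\alpha$, with the following property. With probability at least $1-\alpha$, simultaneously for all admissible costs, all $p\ge1$ and all $\varepsilon\ge0$, every solution of \eqref{eq:dro} satisfies
\[
\Reg(\hat z)\le C\big[\rho_n+e_{d_x/\beta}(n)+e_{d_y/2}(n)\big]+2\varepsilon .
\]

(b) Fix an admissible cost that is $L_z$-Lipschitz in $z$ for every $y$, and allow unbounded noise. There is a center, which may depend on this cost, such that with probability at least $1-\alpha$, for all $p$ and $\varepsilon$, every solution of \eqref{eq:dro} satisfies
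\[
\Reg(\hat z)\le C\big[\rho_n+e_{d_x/\beta}(n)\big]+2\varepsilon .
\]
In this part $C$ also depends on $d_z$, $L_z$ and the diameter of $\Z$.
\end{theorem}
We have $e_{d_x/\beta}(n)\le\rho_n$ unless $d_x=2\beta$, and $e_{d_y/2}(n)\le\rho_n+n^{-2/d_y}$ unless $d_y=4$. Outside these two cases, the minimax $(1-\alpha)$-quantile of the regret, for bounded noise and the worst admissible cost, therefore has exact order
\[
\Big(\frac{\log(1/\alpha)}n\Big)^{\min\{\beta/d_x,\,1/2\}}+n^{-2/d_y}.
\]

The idea is as follows. Joint convexity bounds the regret caused by a prediction error by a second difference of the expected cost. If that second difference is small, the error is harmless. If it is large, a translate of the cost is a regression loss that detects the error from few samples. Section~\ref{sec:construction} turns this alternative into an estimator, and Appendix~\ref{app:upper} contains the proof.

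\begin{remark}
Theorem~\ref{thm:upper} concerns the decision only. The cost $c(z,y)=y_1$ is admissible and has optimal value $f_1(x)$. By \cite{stone}, neither the optimal value nor $\mu_{Y|x}$ can in general be estimated faster than $n^{-\beta/(2\beta+d_x)}$. A ball whose radius is of the order of our regret bound need not contain $\mu_{Y|x}$, and its robust value need not bound the true cost.
\end{remark}

\subsection{The Rate of Kernel Centers}
\begin{theorem}\label{thm:kernel}
Let $\beta=1$, $p=1$, $D=\max\{2,d_y/2\}$ and $h=n^{-1/(d_x+D)}$.

(a) For every weighted center there are a bounded instance and a piecewise linear admissible cost with the following property. With probability at least $c_0$, every solution of \eqref{eq:dro}, at every radius, has regret at least $c_0h$. If $d_y\le4$, the newsvendor cost suffices.

(b) Suppose that Assumptions~\ref{as:model} and~\ref{as:design} hold and $|\xi|\le1$. The box kernel with bandwidth $h$ and any radius $\varepsilon\le h$ has regret $O_p(h)$, uniformly over instances and admissible costs. If $d_y=4$, the bound is $O_p(h\log n)$.
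\end{theorem}
Consequently, the method of \cite{wcw} loses a power of $n$ in all dimensions, and no choice of radius repairs the loss.

\section{Problem Reformulation}\label{sec:construction}
We now construct the center of Theorem~\ref{thm:upper}. Let $\bar\rho$ be the bracketed rate in the relevant part of that theorem, and put
\[
r=\Lambda\bar\rho,\qquad R=2\sqrt{d_y}.
\]
The large constant $\Lambda$ is fixed last; the constants $C$ in the lemmas below do not depend on it. If $r>1$, we take $\hat\mu=\delta_0$. Assume from now on that $r\le1$, so that $n\ge\Lambda^2\tau$. Split the data into batches $0,1,\dots,d_y$ of size $m=\lfloor n/(d_y+1)\rfloor$.

For part (a), let $\Phi$ be the set of all convex $1$-Lipschitz functions on $\R^{d_y}$. For part (b), let
\[
\Phi=\big\{\kappa\,c(z,u+\cdot):\ z\in\Z,\ u\in\R^{d_y},\ 0\le\kappa\le(1+|u|)^{-1}\big\}.
\]
In both cases $\Phi$ contains $0$ and every $c(z,\cdot)$ under consideration. Since $1+|u+t|\le(1+|u|)(1+|t|)$, both classes satisfy
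\begin{equation}\label{eq:closed}
\phi\in\Phi,\ |t|\le R\quad\Longrightarrow\quad \phi(t+\cdot)/(1+R)\in\Phi .
\end{equation}

\subsection{Residuals}
Write $\P_m$ for the average over batch $0$. Let $\bar y$ be the coordinatewise median-of-means estimate of $\E Y$ from that batch, as in (T4) below. Define
\[
\mathcal C=\{g\in\F:|\P_mg(X)-\bar y|\le2r\},\qquad
\Gamma(g)=\sup_{\phi\in\Phi,\ g'\in\mathcal C}\P_m\big[\phi(Y-g(X))-\phi(Y-g'(X))\big].
\]
Let $\hat g$ minimize $\Gamma$ over $\mathcal C$, with $\hat g=0$ if $\mathcal C$ is empty. The residuals of batch $0$ are $\hat\xi_i=Y_i-\hat g(X_i)$. Put
\[
\hat G_\phi(t)=\P_m[\phi(\hat\xi+t)-\phi(\hat\xi)],\qquad
G_\phi(t)=\E[\phi(\xi+t)-\phi(\xi)],\qquad
\hat J(z,u)=\P_m c(z,u+\hat\xi).
\]
By Jensen's inequality, $f$ nearly minimizes all convex residual losses over $\mathcal C$ at once. This gives the first lemma.

\begin{lemma}\label{lem:residual}
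If $\Lambda$ is large enough, then with probability at least $1-\alpha/2$,
\begin{align}
|\hat G_\phi(t)-G_\phi(t)|&\le Cr,\label{eq:G}\\
\E_{\mu_{Y|x}}[c(z,Y)-c(z',Y)]&\le\hat J(z,f(x))-\hat J(z',f(x))+Cr,\label{eq:J}
\end{align}
for all $\phi\in\Phi$, all $|t|\le R$, all costs under consideration and all $z,z'\in\Z$.
\end{lemma}

\subsection{A Norm for Prediction Errors}
Call $\lambda$ an \emph{$r$-slope} of $\phi$ if $\hat G_\phi(t)\ge\lambda^\top t-r$ for all $|t|\le R$. Let
\[
\mathcal B=\{(\lambda-\lambda')/2:\ \lambda,\lambda'\text{ are $r$-slopes of the same }\phi\in\Phi\}.
\]
Choose $b_1,\dots,b_{d_y}\in\mathcal B$ whose absolute determinant is at least half the supremum over all such choices. This is an approximate barycentric spanner in the sense of \cite{ak}. Define
\begin{equation}\label{eq:norm}
\|t\|^2=r^{-2}\sum_k(b_k^\top t)^2=\sum_j(v_j^\top t/a_j)^2 .
\end{equation}
The second expression diagonalizes the first, with orthonormal $v_j$ and semi-axes $a_1\ge\dots\ge a_{d_y}$. Although it is built from only $d_y$ functions, this norm controls the curvature of all of $\Phi$.

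\begin{lemma}\label{lem:curvature}
Formula \eqref{eq:norm} defines a norm, and $r/R\le a_j\le R^2$. Any two $r$-slopes of the same $\phi\in\Phi$ satisfy
\begin{equation}\label{eq:width}
|(\lambda-\lambda')^\top t|\le2Rr\|t\|\qquad\text{for all }t .
\end{equation}
For every $\phi\in\Phi$, every subgradient $\zeta$ of $\hat G_\phi$ at $0$ and every $|t|\le R$,
\begin{equation}\label{eq:curv}
\hat G_\phi(t)-\zeta^\top t\le Cr(1+\|t\|^2).
\end{equation}
\end{lemma}

\subsection{Local Estimation along the Axes}
Let $\phi_k$ be a function that produces $b_k$, and let $\lambda_k$ be the midpoint of the two corresponding slopes. Our regression loss is the convex function
\[
\psi(y)=\sum_k\big(\phi_k(y)-\lambda_k^\top y\big).
\]
A convex loss is also learned from residuals in \cite{fkxs}, by a different criterion and for linear regression.

Put $h_j=(a_j/R^2)^{1/\beta}$ and $Q_j=x+h_j([0,1]^{d_x}-x)$. These are nested subcubes of $[0,1]^{d_x}$ that contain $x$. For $j=1,\dots,d_y$ in turn, let $\hat g_j$ minimize
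\begin{equation}\label{eq:local}
\sum_{i\in\text{batch }j:\ X_i\in Q_j}\psi(Y_i-g(X_i))
\quad\text{over}\quad
\mathcal C_j=\Big\{\sum_{k<j}\hat f_kv_k+\sum_{k\ge j}g_kv_k:\ g_k\in\Hol\Big\},
\end{equation}
and keep only the coordinate $\hat f_j=v_j^\top\hat g_j$. Finally, set
\[
\hat\theta=\sum_j\hat f_j(x)v_j,\qquad
\hat\mu=\frac1m\sum_{i\in\text{batch }0}\delta_{\hat\theta+\hat\xi_i}.
\]

\begin{lemma}\label{lem:local}
Let $\Lambda$ be large enough. Conditionally on any batch $0$ for which \eqref{eq:G} holds, $\|\hat\theta-f(x)\|\le C$ with probability at least $1-\alpha/2$.
\end{lemma}

\section{Applications}\label{sec:applications}
\subsection{Newsvendor Problem}
After scaling, any newsvendor cost with finitely many products and a compact convex set of orders satisfies the conditions of Theorem~\ref{thm:upper}(b). For Lipschitz $f$, the root-$n$ regret asserted in \cite{wcw} is thus attainable when $d_x=1$, and within a logarithmic factor when $d_x=2$. For the cost $|y-z|$ it is impossible when $d_x\ge3$. With three covariates, for example, the optimal rate is $n^{-1/3}$ and the best kernel rate is $n^{-1/5}$.

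\subsection{Portfolio Allocation}
The second application in \cite{wcw} minimizes $\mathrm{CVaR}_\eta(Y^\top z)-\gamma\E[Y^\top z]$ over the simplex, conditionally on $X=x$. Here $\eta\in(0,1)$, $\gamma\ge0$ and $\mathrm{CVaR}_\eta(U)=\inf_v\{v+\eta^{-1}\E(-U-v)^+\}$. The underlying cost is convex in $(z,v)$ and convex in $y$, but it is not jointly convex.

\begin{proposition}\label{prop:portfolio}
Let $d_y=2$. For every allocation rule there is a law satisfying Assumption~\ref{as:model}, with uniform $X$, under which the regret is at least $c_0n^{-\beta/(2\beta+d_x)}$ with probability at least $1/7$. The constant may depend on $\eta$ and $\gamma$.
\end{proposition}
The proof reduces the problem to a linear cost, for which lower bounds of this kind are familiar \cite{hkm}.

\section{Conclusion and Future Research}
With additive noise and a jointly convex Lipschitz cost, the nominal distribution can be chosen so that the regret is no larger, in order, than the sum of the regrets of a noiseless problem and a covariate-free problem. Kernel centers do not achieve this.

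We have not closed the logarithmic gaps at $d_x=2\beta$ and, for unrestricted costs, at $d_y=4$. Our center has finite support, so \eqref{eq:dro} has the same form as in \cite{wcw}, but we do not give an efficient algorithm for computing the center. Adaptation to unknown $\beta$ also remains open.

\appendix
\section{Proofs for Section~\ref{sec:theory}}
In the appendices, $d=d_x$ and $q=d_y$. We use four standard facts. By the \emph{entropy at scale $u$} of a class we mean the logarithm of its $u$-covering number in the supremum norm.

\begin{itemize}
\item[(T1)] For laws $P,P'$ and an event $A$, $\max\{P(A),P'(A^c)\}\ge\frac14e^{-\mathrm{KL}(P,P')}$ \cite[Theorem 2.2]{tsy}.
\item[(T2)] At scale $u\le1$, the class $\Hol$ has entropy at most $Cu^{-d/\beta}$. The convex $1$-Lipschitz functions that vanish at $0$, restricted to a fixed ball around $0$ in $\R^q$, have entropy at most $Cu^{-q/2}$. See \cite[Theorem 2.7.1 and Corollary 2.7.10]{vw} and \cite{bron}.
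\item[(T3)] Suppose that a class of functions is bounded by $B$ and has entropy at most $Ku^{-s}$ at scale $Bu$, for all $u\le1$. For $N$ i.i.d.\ points, with probability at least $1-e^{-\tau'}$, all its sample averages are within $C_{K,s}B\big(e_s(N)+\sqrt{\tau'/N}\big)$ of their expectations. This is the truncated entropy integral combined with bounded differences \cite[Theorems 4.10 and 5.22]{wain}.
\item[(T4)] For $N$ i.i.d.\ real variables with variance at most $\sigma^2$, the median of $k=\lceil8\tau'\rceil\le N$ block means has error at most $C\sigma\sqrt{k/N}$ with probability at least $1-e^{-\tau'}$ \cite[Theorem 2]{lm}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}.}
\emph{No noise.} Fix a smooth $\varphi:\R^d\to[0,1]$ supported in $[-\frac12,\frac12]^d$ with $\varphi(0)=1$. For every small enough constant $\kappa\le1/2$ and all $h\le1$, the function
\begin{equation}\label{eq:bump}
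\varphi_h=\kappa h^\beta\varphi((\cdot-x)/h)
\end{equation}
belongs to $\Hol$. Take $h^d=\tau/(4n)$, $\xi=0$ and $f=\pm\varphi_h\mathbf e_1$. With probability at least $(1-h^d)^n\ge e^{-\tau/2}=\sqrt\alpha$, no covariate falls in the support of $\varphi_h$, and the two instances give the same data. Every decision has regret at least $\kappa h^\beta$ in one of them. So for one instance this happens with probability at least $\sqrt\alpha/2>\alpha$.

\emph{No covariate effect.} Let $Y=\pm\mathbf e_1/2$ be independent of $X$, with $\P(Y=\mathbf e_1/2)=\frac12+\delta$ in one instance and $\frac12-\delta$ in the other. Here $\delta=\frac18\sqrt{\tau/n}$, and both are bounded instances. In the first, the expected cost is $\frac12-2\delta z$ for $|z|\le\frac12$, so every $z\le0$ has regret at least $\delta$. The second is symmetric. The divergence between the two samples is at most $16n\delta^2=\tau/4$. By (T1), one instance has regret at least $\delta$ with probability at least $\alpha^{1/4}/4>\alpha$. The larger of these two lower bounds gives (a).

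\emph{Many decisions.} We use tangent planes of a paraboloid, in the spirit of \cite{bron}. For $M\ge2$, a cubic grid provides points $y^1,\dots,y^M$ with $|y^j|\le\frac12$ and pairwise distances at least $\omega=M^{-1/q}/(2\sqrt q)$. For $z\in[0,1]^M$, define the admissible cost
\[
c_M(z,y)=\max_j\big\{2y^\top y^j-|y^j|^2+\omega^2z_j\big\}.
\]
Since $2y^\top y^j-|y^j|^2=|y|^2-|y-y^j|^2$, we have
\begin{equation}\label{eq:grid}
c_M(z,y^j)=|y^j|^2+\omega^2z_j .
\end{equation}
Take $M=4n$ and impose $z_{2k-1}+z_{2k}=1$ for $k\le2n$. Form a set $S$ by choosing one index from each pair with independent fair coins. Let $Y$ be uniform on $\{y^j:j\in S\}$ and independent of $X$. This is a bounded instance, and the regret is $\omega^2\sum_{j\in S}\hat z_j/(2n)\le\omega^2$.

At least $n$ pairs do not appear in the data, and their coins remain fair given the data. The expected regret, averaged over $S$, is therefore at least $\omega^2/4$. Hence for some $S$ the regret is at least $\omega^2/8$ with probability at least $1/7>\alpha$. \hfill$\square$

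\subsection{Proof of Theorem~\ref{thm:kernel}.}
(a) Each cost below is a maximum of functions affine in $y$, with slopes that do not depend on $z$. The supremum in \eqref{eq:dro} then equals the nominal expectation plus $\varepsilon$ times the largest norm of a slope (compare \cite{ek}). The upper bound is the Lipschitz property. For the lower bound, move mass $\varepsilon/T$ a distance $T\to\infty$ along the steepest slope. Thus, at every radius, the solutions of \eqref{eq:dro} are exactly the minimizers of the nominal expectation.

Let $X$ be uniform, and put $N=nh^d=h^{-D}\ge1$ and $I=\{i:|X_i-x|_\infty\le h/2\}$.

Suppose first that $\sum_{i\in I}w_i<\frac12$ with probability at least $\frac12$. Take $\xi=0$, $f=|\cdot-x|_\infty\mathbf e_1$ and the newsvendor cost. On that event every weighted median exceeds $h/2$, and so does its regret.

Otherwise, since $\E|I|\le N$, Markov's inequality shows that the event
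\[
A=\Big\{\sum_{i\in I}w_i\ge\tfrac12,\ |I|\le4N\Big\}
\]
has probability at least $\frac14$. We take $Y$ independent of $X$ and condition on covariates in $A$.

If $q\le4$, use the newsvendor cost and the first two-point law above, now with $\delta=\kappa N^{-1/2}=\kappa h$ for a small constant $\kappa\le\frac14$. By Cauchy--Schwarz, $V=\sum_iw_i^2\ge1/(16N)$. The centered variable $U=\sum_iw_i(\mathbf e_1^\top Y_i-\delta)$ satisfies $V/8\le\E U^2\le V$ and $\E U^4\le3V^2$. H\"older's inequality gives
\[
\E(-U)^+=\tfrac12\E|U|\ge\tfrac12(\E U^2)^{3/2}(\E U^4)^{-1/2}\ge2c_1\sqrt V .
\]
By the Paley--Zygmund inequality, $\P(U\le-c_1\sqrt V)\ge c_1^2$. If $\kappa<c_1/4$, this event implies $\delta+U<0$. The weighted median is then $-\frac12$, with regret $2\kappa h$.

If $q>4$, let $M=\lceil24N\rceil$ and let $Y$ be uniform on $y^1,\dots,y^M$. Use the cost $c_M(z,y)-\frac{3\omega^2}{4M}\sum_jz_j$ on $[0,1]^M$. The samples indexed by $I$ occupy at most $M/6$ grid points. The other grid points have total weight at most $\frac12$, so at most $2M/3$ of them have weight at least $3/(4M)$. Hence at least $M/6$ grid points have weight below $3/(4M)$. By \eqref{eq:grid}, every nominal minimizer sets $z_j=1$ at these points. The true objective is a constant plus $\frac{\omega^2}{4M}\sum_jz_j$. The regret is therefore at least $\omega^2/24\ge c_0N^{-2/q}=c_0h$.

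(b) With probability tending to one, at least $c_1N$ covariates lie within distance $h$ of $x$. For these samples, replacing $Y_i$ by $f(x)+\xi_i$ changes the average of any $1$-Lipschitz function by at most $h$. Conditionally on the covariates, (T2) and (T3) give
\[
\sup_\phi|\E_{\hat\mu}\phi-\E_{\mu_{Y|x}}\phi|\le h+O_p(e_{q/2}(N)),
\]
where $\phi$ ranges over all convex $1$-Lipschitz functions. By \eqref{eq:approx}, the regret is at most twice this supremum plus $\varepsilon$. Finally, $e_{q/2}(N)=h$ if $q\neq4$, and $e_2(N)=h\log(eN)$ if $q=4$. \hfill$\square$

\section{Proofs for Section~\ref{sec:construction}}\label{app:upper}
We apply every probability bound at level $\alpha/(8q)$, so that $\tau'=\log(8q/\alpha)\le C\tau$. Recall that $\sqrt{\tau/n}\le\rho_n\le\bar\rho$ and $m\ge c_0n$.

\subsection{Proof of Lemma~\ref{lem:residual}.}
Consider three classes of functions of $(X,\xi)$:
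\begin{itemize}
\item[(i)] $g(X)$, for $g\in\Hol$;
\item[(ii)] $\phi(\xi+\Delta(X))-\phi(\xi)$, for $\phi\in\Phi$ and $\Delta\in R\F$;
\item[(iii)] $c(z,f(x)+\xi)-c(z',f(x)+\xi)$ minus its value at $\xi=0$, for the costs under consideration and $z,z'\in\Z$.
\end{itemize}
The class $R\F$ contains $f-\F$ and all constants of norm at most $R$. All three classes are uniformly bounded.

In part (a), $\phi$ is evaluated only on the ball of radius $1+R$, and we may subtract $\phi(0)$. The functions in (iii) are differences of two convex $1$-Lipschitz functions vanishing at $0$. By (T2), each class has entropy at most $C(u^{-d/\beta}+u^{-q/2})$ at scale $u\le1$.

In part (b), write $\phi=\kappa c(z,y+\cdot)$. If $|y|>R/u$, the function in (ii) is bounded by $u$. Otherwise $(\kappa,z,y)$ lies in a finite-dimensional set of diameter $O(1/u)$, and the function is Lipschitz in $(\kappa,z,y,\Delta)$ for the supremum norm. Class (iii) is Lipschitz in $(z,z')$. Each entropy is therefore at most $C\log(2/u)+Cu^{-d/\beta}\le C'u^{-d/\beta}$.

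By (T3) and (T4), for large $\Lambda$ the following event has probability at least $1-\alpha/2$: we have $|\bar y-\E f(X)|\le r$, we have $|\P_mg-\E g(X)|\le r$ for all $g\in\F$, and all sample averages in (ii) and (iii) are within $r$ of their expectations. We work on this event.

Then $f\in\mathcal C$, and every $g\in\mathcal C$ satisfies $|\E(f-g)(X)|\le4r$. Since $X$ and $\xi$ are independent, Jensen's inequality gives
\[
\E\phi(Y-g(X))\ge\E\phi\big(\xi+\E(f-g)(X)\big)\ge\E\phi(\xi)-4r .
\]
Using (ii), we get $\P_m[\phi(Y-g(X))-\phi(\xi)]\ge-5r$ for all $g\in\mathcal C$ and $\phi\in\Phi$. In particular, $\Gamma(\hat g)\le\Gamma(f)\le5r$. Taking $g'=f$ in the definition of $\Gamma(\hat g)$ gives the opposite inequality for $\hat g$, so
\[
|\P_m\phi(\hat\xi)-\P_m\phi(\xi)|\le5r\qquad(\phi\in\Phi).
\]
By \eqref{eq:closed}, it follows that
\[
|\P_m\phi(t+\hat\xi)-\P_m\phi(t+\xi)|\le5(1+R)r\qquad(\phi\in\Phi,\ |t|\le R).
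\]
Combining this with (ii) for $\Delta\equiv t$ proves \eqref{eq:G}. Applying it to $c(z,\cdot)$ and $c(z',\cdot)$ at $t=f(x)$, and then using (iii), proves \eqref{eq:J}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:curvature}.}
Since $\hat G_\phi(t)\le|t|$, every $r$-slope has Euclidean norm at most $1+r/R\le2$. Every vector of norm at most $r/R$ is an $r$-slope of $\phi=0$. So $\mathcal B$ lies between the Euclidean balls of radii $r/R$ and $2$, and the $b_k$ form a basis. By Cramer's rule, every $b\in\mathcal B$ has coefficients in $[-2,2]$ in this basis. Hence
\[
|b^\top t|\le2\sum_k|b_k^\top t|\le Rr\|t\|,
\]
which is \eqref{eq:width}. Taking $b=rt/(R|t|)$ gives $|t|\le R^2\|t\|$, while $|b_k|\le2$ gives $\|t\|\le R|t|/r$. These are the bounds on $a_j$.

To prove \eqref{eq:curv}, put $H=\hat G_\phi/(1+R)$, $K=\lfloor2R\|t\|\rfloor+1$ and $u_i=it/K$ for $0\le i\le K$. Choose subgradients $\zeta_i$ of $H$ at $u_i$, with $\zeta_0=\zeta/(1+R)$. Let
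\[
\gamma_i=(\zeta_{i+1}-\zeta_i)^\top t/K\ge0\qquad(0\le i<K).
\]
By \eqref{eq:closed}, $H(u_i+\cdot)-H(u_i)=\hat G_{\phi'}$ for some $\phi'\in\Phi$. The subgradient inequalities at $u_i$ and $u_{i+1}$ give, for all $y$,
\[
\hat G_{\phi'}(y)\ge\zeta_i^\top y,\qquad
\hat G_{\phi'}(y)\ge H(u_{i+1})-H(u_i)+\zeta_{i+1}^\top(y-t/K)\ge\zeta_{i+1}^\top y-\gamma_i .
\]
Suppose that $\gamma_i\ge r$. A convex combination of these two inequalities shows that $\zeta'=\zeta_i+(r/\gamma_i)(\zeta_{i+1}-\zeta_i)$ is an $r$-slope of $\phi'$, as is $\zeta_i$. But $(\zeta'-\zeta_i)^\top t=Kr>2Rr\|t\|$, contradicting \eqref{eq:width}. Hence every $\gamma_i<r$, and convexity gives
\[
H(t)-\zeta_0^\top t\le(\zeta_K-\zeta_0)^\top t=K\sum_{i<K}\gamma_i\le K^2r .
\]
Multiplying by $1+R$ proves \eqref{eq:curv}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:local}.}
\emph{Step 1: bounds on the expected loss.} The function $\psi$ is convex and $3q$-Lipschitz. Put $G_\psi(t)=\E[\psi(\xi+t)-\psi(\xi)]=\sum_k(G_{\phi_k}(t)-\lambda_k^\top t)$, and let $|t|\le R$. Both $\lambda_k+b_k$ and $\lambda_k-b_k$ are $r$-slopes of $\phi_k$, so
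\[
\hat G_{\phi_k}(t)-\lambda_k^\top t\ge|b_k^\top t|-r .
\]
The midpoint $\lambda_k$ is an $r$-slope too, and so is any subgradient of $\hat G_{\phi_k}$ at $0$. By \eqref{eq:width} and \eqref{eq:curv}, the left side is therefore at most $Cr(1+\|t\|^2)$. Summing over $k$ and using \eqref{eq:G} gives
\begin{equation}\label{eq:psi}
r\|t\|-Cr\le G_\psi(t)\le Cr(1+\|t\|^2)\qquad(|t|\le R).
\end{equation}

Write $f_k=v_k^\top f\in\Hol$. We show by induction on $j$ that
\begin{equation}\label{eq:induction}
\sup_{Q_j}|\hat f_j-f_j|\le T_ja_j ,
\end{equation}
where the constants $T_j$ do not depend on $\Lambda$ and each step fails with probability at most $\alpha/(4q)$. Condition on the batches before $j$, and suppose that \eqref{eq:induction} holds for all smaller indices. Let $\E_j$ denote expectation given $X\in Q_j$. Our comparator is
\[
g^\circ=\sum_{k<j}\hat f_kv_k+\sum_{k\ge j}f_kv_k\in\mathcal C_j .
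\]

\emph{Step 2: separation in expectation.} Since the cubes are nested, $\|f-g^\circ\|^2\le\sum_{k<j}T_k^2$ on $Q_j$. Let $g\in\mathcal C_j$. Then $|f-g|\le R$ pointwise. Since $a_k\le a_j$ for $k\ge j$, we also have $\|f-g\|\ge|g-g^\circ|/a_j$ pointwise.

Let $\pi$ be the Taylor polynomial of $g-g^\circ$ at $x$, of degree $k_\beta$. Then $|g-g^\circ-\pi|\le Ch_j^\beta\le Ca_j$ on $Q_j$. Moreover, $\E_j|\pi(X)|\ge c_1\sup_{Q_j}|\pi|$. For $\beta\le1$ this holds because $\pi$ is constant. For $\beta>1$ it follows from the two density bounds and the equivalence of norms on polynomials of bounded degree, after rescaling $Q_j$ to the unit cube. Thus
\[
\E_j|(g-g^\circ)(X)|\ge c_1\sup_{Q_j}|g-g^\circ|-Ca_j .
\]
Put $\ell_g=\psi(Y-g(X))-\psi(Y-g^\circ(X))$. By independence, its conditional mean given $X$ is $G_\psi((f-g)(X))-G_\psi((f-g^\circ)(X))$. If $\sup_{Q_j}|g-g^\circ|=T_ja_j$, then \eqref{eq:psi} yields
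\begin{equation}\label{eq:sep}
\E_j\ell_g\ge r\Big(c_1T_j-C-C\sum_{k<j}T_k^2\Big)\ge2r ,
\end{equation}
where we choose $T_j$ so that the last inequality holds.

\emph{Step 3: sampling error.} Put $s=d/\beta$. The number $N$ of samples of batch $j$ in $Q_j$ is binomial, with mean at least $2c_2na_j^s$. Since $a_j\ge r/R$ and $r\ge\Lambda(\tau/n)^{1/s}$, we have $na_j^s\ge(\Lambda/R)^s\tau$. For large $\Lambda$, the Chernoff bound shows that
\[
N\ge c_2na_j^s\ge\tau
\]
with probability at least $1-\alpha/(8q)$. Condition on the indices of these $N$ samples. They are then i.i.d.\ with the law of $(X,Y)$ given $X\in Q_j$.

Consider those $g\in\mathcal C_j$ with $\sup_{Q_j}|g-g^\circ|\le T_ja_j$. Rescale $Q_j$ to the unit cube and divide $g-g^\circ$ by $a_j$. The Taylor remainder of the resulting function has bounded H\"older norm, since $h_j^\beta\le a_j$. Its Taylor polynomial is bounded on the cube and so has bounded coefficients. Each coordinate therefore lies in $C\Hol$, with $C$ depending on $T_j$.

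As $\psi$ is Lipschitz, the functions $\ell_g$ are bounded by $Ca_j$ and have entropy at most $Cu^{-s}$ at scale $a_ju$. By (T3), with probability at least $1-\alpha/(8q)$, their sample averages are uniformly within
\[
Ca_j\big(e_s(N)+\sqrt{\tau/N}\big)
\]
of their expectations. If $s>2$, then $N\ge\tau\ge1$ bounds this quantity by $Ca_j(\tau/N)^{1/s}\le C(\tau/n)^{1/s}$. If $s\le2$, then $a_jN^{-1/2}\le Ca_j^{1-s/2}n^{-1/2}\le Cn^{-1/2}$ and $N\le n$, so it is at most $C(e_s(n)+\sqrt{\tau/n})$. In both cases the error is at most $C\bar\rho$, which is at most $r$ for large $\Lambda$.

\emph{Step 4: localization.} We use the standard convexity argument of \cite{vdg}. Suppose that $\sup_{Q_j}|\hat g_j-g^\circ|>T_ja_j$. Then some $g$ on the segment from $g^\circ$ to $\hat g_j$ has $\sup_{Q_j}|g-g^\circ|=T_ja_j$. Since $\psi$ is convex and $\hat g_j$ solves \eqref{eq:local}, the sample average of $\ell_g$ is at most zero. By \eqref{eq:sep} and Step 3, it is at least $r$. This contradiction proves \eqref{eq:induction}.

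Every $Q_j$ contains $x$. After $q$ steps we therefore have $\|\hat\theta-f(x)\|^2\le\sum_jT_j^2$, with failure probability at most $\alpha/4$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}.}
If $r>1$, then \eqref{eq:approx} gives $\Reg(\hat z)\le2\W_1(\delta_0,\mu_{Y|x})+\varepsilon\le4r+\varepsilon$.

Otherwise, Lemmas~\ref{lem:residual} and~\ref{lem:local} hold together with probability at least $1-\alpha$. On that event put $t=f(x)-\hat\theta$. Then $|t|\le R$, $|\hat\theta|\le R$ and $\|t\|\le C$. Let $z^*$ solve \eqref{eq:problem}. We reflect $f(x)$ about $\hat\theta$, in a finite-difference version of the envelope argument of \cite{bs}. Joint convexity and \eqref{eq:approx} give
\[
\hat J(z^*,\hat\theta+t)+\hat J(\hat z,\hat\theta-t)\ge2\hat J\Big(\frac{z^*+\hat z}2,\hat\theta\Big)\ge2\hat J(\hat z,\hat\theta)-2\varepsilon .
\]
By \eqref{eq:closed}, the function $\phi=c(\hat z,\hat\theta+\cdot)/(1+R)$ belongs to $\Phi$. Therefore
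\begin{align*}
\hat J(\hat z,f(x))-\hat J(z^*,f(x))
&\le\hat J(\hat z,\hat\theta+t)+\hat J(\hat z,\hat\theta-t)-2\hat J(\hat z,\hat\theta)+2\varepsilon\\
&=(1+R)\big(\hat G_\phi(t)+\hat G_\phi(-t)\big)+2\varepsilon\\
&\le Cr+2\varepsilon .
\end{align*}
The last step adds \eqref{eq:curv} at $t$ and at $-t$, so that the linear terms cancel. By \eqref{eq:J}, $\Reg(\hat z)\le C\Lambda\bar\rho+2\varepsilon$. In part (a), neither the center nor the event depends on the cost. \hfill$\square$

\section{Proofs for Section~\ref{sec:applications}}
\subsection{Proof of Proposition~\ref{prop:portfolio}.}
Let the second asset return zero and the first return $g(X)+\sigma U$, where $U$ is standard normal and independent of $X$. Put $m_0=\sigma\,\mathrm{CVaR}_\eta(U)/(1+\gamma)$, and fix $\sigma\in(0,1]$ so small that $m_0\le\frac12$. By positive homogeneity and the translation property of CVaR, a weight $z\in[0,1]$ on the first asset has objective value $(1+\gamma)z(m_0-g(x))$.

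Take $g=m_0\pm\varphi_h$, with $\varphi_h$ from \eqref{eq:bump}, $h=n^{-1/(2\beta+d)}$ and $\kappa\le\sigma/2$. Both choices lie in $\Hol$. The optimal weights are $1$ and $0$, and a weight on the wrong side of $\frac12$, or equal to it, has regret at least $\kappa h^\beta/2$. The divergence between the two samples is at most $2n\kappa^2h^{2\beta+d}/\sigma^2\le\frac12$. By (T1), one of the two instances incurs this regret with probability at least $e^{-1/2}/4>1/7$. \hfill$\square$

\end{document}
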